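# The effective number of treatments for multi-stage tree-based dose regimes

Claude

*Autonomous unpublished manuscript*

## Summary

A trial that randomizes equally among $k$ treatments at each of $T$ stages needs about $k^T$ patients, in the worst case, to identify a good regime. We determine what replaces $k$ when the treatment is a continuous dose. Doses are drawn independently from a known distribution, the outcome is bounded, and each dose moves a possibly hidden patient state through a transition from a known class, such as the class of transitions that are Lipschitz in the dose. For every class satisfying mild one-stage conditions there is a number $N_*$, defined by a one-stage variational problem, at which a sharp threshold occurs. With $N^T$ patients and $T\to\infty$, the minimax error for estimating the value of a regime and the minimax regret over decision trees of subexponential complexity both vanish exponentially if $N>N_*$, and we find the exact exponent. If $N<N_*$, no estimator of the value is asymptotically better in the worst case than ignoring the data, and the regret stays bounded away from zero. The optimal exponent is attained by weighting with kernels that depend analytically on a complex parameter. For uniformly randomized doses in $[0,1]$ and Lipschitz constant $L\ge1$, $N_*$ lies between $3L$ and $38L$, whereas importance weighting with a stochastic rule or a product kernel needs at least $(3LT/8)^T$ patients.

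**Some key words:** Complex interpolation; Continuous treatment; Curse of horizon; Minimax regret; Treatment regime; Tree-based method.

## 1. Introduction

Direct-search methods estimate the mean outcome under each candidate treatment rule and return the rule with the largest estimate. They allow the analyst to insist on an interpretable rule, such as a decision tree, without believing in a simple model for the outcome. Laber & Zhao (2015) developed this approach for trees with discrete or continuous treatments. With a continuous treatment, no patient receives exactly the dose that a rule recommends, so inverse probability weights do not exist. Laber & Zhao therefore replaced the rule by a nearby stochastic rule, obtained by kernel smoothing. They named multi-stage treatment as an important extension and suggested direct search as the route to it. This paper asks how many patients that extension requires.

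For discrete treatments the answer is understood. Weighting the patients who followed a regime at all $T$ stages gives guarantees with a sample size proportional to $k^T$ and to the complexity of the class of regimes (Kearns et al., 2000). Exponential growth cannot be avoided without further structure; see Xiao et al. (2022) and, for related lower bounds with hidden states, Jajoo (2026) and Luo et al. (2026). Multi-stage search procedures, including interpretable ones, are given by Zhang et al. (2013), Tao et al. (2018) and Zhang et al. (2018). When a likelihood ratio exists and its logarithm concentrates, Chatterjee & Diaconis (2018) showed that importance sampling has a cut-off at the exponential of a Kullback–Leibler divergence. Hu & Wager (2023) found the minimax rate for mixing processes with hidden states, assuming bounded likelihood ratios.

For a deterministic rule with continuous doses the divergence is infinite, and these results give no finite answer. Single-stage theory is provided by Chen et al. (2016), Kallus & Zhou (2018) and Mou et al. (2023). The closest multi-stage work is that of Kallus & Uehara (2020), who assume that transitions are smooth in the dose. With products of kernel weights they obtain mean squared error of order $n^{-4/(T+4)}$. They improve this to $n^{-4/5}$ when the state is observed, the marginal density ratios of the states are bounded, and these ratios and the outcome regressions can be estimated fast enough. It remains to determine what smoothness in the dose achieves by itself.

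We answer this question on the exponential scale, for sequentially randomized trials and for any one-stage dose-response model satisfying Assumptions 3 and 4 below. The model and the randomization distribution determine a function $M(\theta)$, $0<\theta<1$. With $N^T$ patients, the minimax evaluation error and the minimax regret over trees of subexponential complexity both equal

$$
\exp\Big[-T\sup_{0<\theta<1}\Big\{\frac\theta2\log N-\log M(\theta)\Big\}+o(T)\Big].
$$

The exponent is positive exactly when $N$ exceeds $N_*=\inf_\theta M(\theta)^{2/\theta}$. Below $N_*$ we prove a strong converse: the evaluation error tends to its trivial value. We call $N_*$ the effective number of treatments. It equals $k$ for $k$ unrelated, equally likely treatments, and it equals the $G$-optimality criterion of the design in linear dose-response models. It is finite for Lipschitz models, although there the approximation of a regime by a stochastic rule requires superexponentially many patients.

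Several classical ideas enter the proofs. The reduction of a minimax risk to a modulus of continuity is due to Donoho & Liu (1991); Polyanskiy & Wu (2019) combine it with duality and complex analysis in other problems. The function $M$ is a complex interpolation norm in the sense of Calderón (1964), and we use the duality argument from that theory together with the tensor power trick. Ullah (2026) studies tensor-power asymptotics of related interpolation functionals for weighted $\ell^p$ spaces. All proofs are in the Appendix.

## 2. The effective number of treatments

### 2·1. Multi-stage treatment regimes

We observe $n$ independent copies of $(X_1,A_1,\ldots,X_T,A_T,Y)$. Here $X_t\in\mathbb R^p$ is the information available for tailoring at stage $t$, which may repeat earlier covariates. The dose $A_t$ lies in a standard Borel space $\mathcal A$, and $Y\in[-1,1]$ is an outcome for which large values are preferred. The patient has states $S_1,\ldots,S_{T+1}$ in arbitrary standard Borel spaces, with $X_t=x_t(S_t)$ and $Y=y(S_{T+1})$ for measurable maps $x_t$ and $y$. The states need not be observed.

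A channel is a Markov kernel $K(\cdot\mid a)$ from $\mathcal A$ to a standard Borel space. A dose-response model is a nonempty class $\mathcal K$ of channels that is closed under post-processing: if $K\in\mathcal K$ and $Q$ is a Markov kernel, then $KQ\in\mathcal K$. We write $\|\cdot\|_{\rm TV}$ for the total variation norm, so that two probability measures are at distance at most 2. The main example is the Lipschitz model

$$
\mathcal K_L=\{K:\ \|K(\cdot\mid a)-K(\cdot\mid a')\|_{\rm TV}\le L|a-a'|\ \text{ for all } a,a'\in[0,1]\}.
$$

We fix a model $\mathcal K$ and a probability measure $\nu$ on $\mathcal A$, both known.

**Assumption 1 (Sequential randomization).** The dose $A_t$ has distribution $\nu$ and is independent of $(S_1,A_1,\ldots,A_{t-1},S_t)$.

**Assumption 2 (Dose channels).** Given the past and $A_t=a$, the state $S_{t+1}$ has distribution $P_t(\cdot\mid S_t,a)$, whether the dose is randomized or set by a regime. For each $t$ and $s$, the channel $a\mapsto P_t(\cdot\mid s,a)$ belongs to $\mathcal K$.

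Nothing is assumed about how transitions depend on the state, and there is no mixing condition. Effects of different doses may persist and interact. What Assumption 2 requires is that a dose reach the future only through its channel. Under $\mathcal K_L$, for example, the state may retain a noisy exposure such as a blood concentration, but not an exact copy of the dose.

Let $\mathcal A_0\subset\mathcal A$ be the Borel set of doses that may be recommended. A regime $\pi=(\pi_1,\ldots,\pi_T)$ consists of measurable maps $\pi_t:\mathbb R^p\to\mathcal A_0$. Its value is $V(\pi)=E^\pi(Y)$, the mean outcome when $A_t=\pi_t(X_t)$ for all $t$. Let $\Pi_B$ be the class of regimes in which each $\pi_t$ is a binary tree with splits of the form $x_j\le c$, at most $B$ leaves, and one dose per leaf. The two minimax risks are

$$
R_{\rm val}=\sup_\pi\inf_{\hat V}\sup_P\big[E\{\hat V-V(\pi)\}^2\big]^{1/2},\qquad
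R_{\rm tree}=\inf_{\hat\pi}\sup_P E\Big\{\sup_{\pi\in\Pi_B}V(\pi)-V(\hat\pi)\Big\},
$$

where $P$ ranges over all processes satisfying Assumptions 1 and 2, and $\hat\pi$ takes values in $\Pi_B$. The optimal regime need not be a tree. The estimator $\hat V=0$ shows that $R_{\rm val}\le1$.

### 2·2. Analytic kernels

For a complex measure $\mu$ on $\mathcal A$, define the seminorm

$$
\|\mu\|_{\mathcal K}=\sup_{K\in\mathcal K}\Big\|\int K(\cdot\mid a)\,\mu({\rm d}a)\Big\|_{\rm TV}.
$$

We identify a complex function $v\in L^2(\nu)$ with the measure $v\,{\rm d}\nu$, so that $|\int v\,{\rm d}\nu|\le\|v\|_{\mathcal K}\le\|v\|_2$. Let $\delta_a$ be the point mass at $a$. If $v$ is used as a one-stage weight in place of $\delta_a$, then $\|v-\delta_a\|_{\mathcal K}$ bounds its bias and $\|v\|_2^2$ bounds its variance.

An analytic kernel is a finite sum $w_z=\sum_j\psi_j(z)v_j$, where $v_j\in L^2(\nu)$ and each $\psi_j$ is bounded and analytic on the strip $0<{\rm Re}\,z<1$. It has boundary values almost everywhere, and its cost is

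$$
c(w)=\max\Big(\operatorname*{ess\,sup}_{u\in\mathbb R}\|w_{iu}\|_{\mathcal K},\ \operatorname*{ess\,sup}_{u\in\mathbb R}\|w_{1+iu}\|_2\Big).
$$

For $0<\theta<1$ put

$$
M_a(\theta)=\sup_{\eta>0}\inf\{c(w):\|w_\theta-\delta_a\|_{\mathcal K}\le\eta\},\qquad M(\theta)=\sup_{a\in\mathcal A_0}M_a(\theta). \tag{1}
$$

The infimum is a convex problem that involves neither $n$ nor $T$. The maximum principle applied to $\int w_z\,{\rm d}\nu$ gives $M(\theta)\ge1$. Define

$$
N_*=\inf_{0<\theta<1}M(\theta)^{2/\theta},\qquad \mathcal E(N)=\sup_{0<\theta<1}\Big\{\frac\theta2\log N-\log M(\theta)\Big\}.
$$

Thus $\mathcal E(N)>0$ if and only if $N>N_*$. The remaining assumptions concern a single stage. Write $d(a,a')=\|\delta_a-\delta_{a'}\|_{\mathcal K}$.

**Assumption 3 (Dose range).** We have $\Delta=\sup_{a,a'\in\mathcal A_0}d(a,a')/2>0$. For some $C_0$ and every $\eta\in(0,1)$, the set $\mathcal A_0$ can be partitioned into at most $C_0\eta^{-C_0}$ Borel cells of $d$-diameter at most $\eta$.

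**Assumption 4 (One-stage estimability).** We have $M(\theta)<\infty$ for some $\theta\in(0,1)$.

Ordinary kernels give explicit analytic ones. Suppose that $\|v_j-\delta_a\|_{\mathcal K}\to0$ as $j\to\infty$, and put $v_{-1}=0$. Consider the partial sums of $\sum_j\rho_j^{z-\theta}(v_j-v_{j-1})$, where $\rho_j=\|v_j-v_{j-1}\|_{\mathcal K}/\|v_j-v_{j-1}\|_2$ and terms of zero seminorm are omitted. They show that

$$
M_a(\theta)\le\sum_{j\ge0}\|v_j-v_{j-1}\|_{\mathcal K}^{1-\theta}\,\|v_j-v_{j-1}\|_2^{\theta}. \tag{2}
$$

Taking bandwidths $2^{-j}$, we see that Assumption 4 holds whenever one-stage kernels have polynomially small bias and polynomially large variance in the bandwidth, uniformly over $\mathcal A_0$.

### 2·3. Direct search with analytic kernels

Fix $\theta$ with $M(\theta)<\infty$, a tolerance $\eta$, and a partition as in Assumption 3. Choose one representative in each cell, and let $[a]$ denote the representative of the cell containing $a$. For each representative $a$, choose an analytic kernel $w^a$ with $\|w_\theta^a-\delta_a\|_{\mathcal K}\le\eta$ and $c(w^a)\le(1+\eta)M(\theta)$.

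Let $\omega_\theta$ be the harmonic measure of the strip at $\theta$. This probability measure on the boundary satisfies $\psi(\theta)=\int\psi\,{\rm d}\omega_\theta$ for bounded analytic $\psi$, and gives mass $\theta$ to the line ${\rm Re}\,z=1$. For $\tau>0$ define

$$
W_z^\pi=\prod_{t=1}^T w_z^{[\pi_t(X_t)]}(A_t),\qquad
W^\pi={\rm Re}\int_{{\rm Re}\,z=1}\tau^{z-\theta}\,W_z^\pi\,\omega_\theta({\rm d}z). \tag{3}
$$

The weight $W_\theta^\pi$ is nearly unbiased but may have enormous variance. It is an average over the two sides of the strip, and (3) keeps only the side on which the variance is controlled. Bias is therefore traded against variance once for the whole trajectory, through $\tau$. With the kernels used in (2), the result is a smooth relative of the sparse-grid construction of Smolyak (1963).

We estimate $V(\pi)$ by $E_n(YW^\pi)$, where $E_n$ is the empirical mean. We estimate a regime by maximizing this criterion over $\Pi_B$, after truncating the weights at a level given in the Appendix.

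**Theorem 1.** *Under Assumptions 1–3, for all $n,T,B,p\ge1$ and $\theta\in(0,1)$,*

$$
R_{\rm val}\le M(\theta)^Tn^{-\theta/2},\qquad
R_{\rm tree}\le C\,M(\theta)^T\Big\{\frac{TB\log(2pnT)}{n}\Big\}^{\theta/2},
$$

*where $C$ depends only on $C_0$.*

### 2·4. The threshold and the error exponent

Our main result is that no procedure improves on Theorem 1 on the exponential scale, and that learning fails below $N_*$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. Fix $N>1$, let $n=\lceil N^T\rceil$, and let $T\to\infty$ with $B\log(2p)=e^{o(T)}$.*

*(i) Both $-T^{-1}\log R_{\rm val}$ and $-T^{-1}\log R_{\rm tree}$ converge to $\mathcal E(N)$. In particular, both risks vanish exponentially if $N>N_*$.*

*(ii) If $N<N_*$, then $R_{\rm val}\to1$ and $\liminf R_{\rm tree}\ge\Delta$.*

*(iii) Parts (i) and (ii) remain true if $P$ is restricted to fully observed processes, with $S_t=X_t$ for $t\le T$ and $S_{T+1}=Y$, whose state spaces are finite but of unrestricted size.*

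The threshold does not depend on the size of the trees or on the number of covariates, within the stated range. Hence tailoring doses by trees has the same exponential cost as choosing one dose sequence for everyone. Part (iii) shows that observing a Markov state does not by itself lower this cost. Some further condition, such as those of Kallus & Uehara (2020), is needed.

## 3. Examples

### 3·1. Linear models

Let $\mathcal A=\mathcal A_0$ be a compact metric space. Let $b=(b_1,\ldots,b_k)^{\rm T}$, $k\ge2$, be continuous real functions with $b_1=1$, and suppose that $\Sigma=\int bb^{\rm T}{\rm d}\nu$ is nonsingular.

**Proposition 1.** *Let $\mathcal K$ consist of the channels for which the probability of every event is a linear combination of $b_1(a),\ldots,b_k(a)$. Then Assumptions 3 and 4 hold, $M(\theta)=N_*^{\theta/2}$, and*

$$
N_*=\max_{a\in\mathcal A}\,b(a)^{\rm T}\Sigma^{-1}b(a).
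$$

This is the $G$-optimality criterion of Kiefer & Wolfowitz (1960), so $N_*$ extends that criterion to nonparametric models. For $k$ unrelated treatments it equals $1/\min_a\nu(\{a\})$. Suppose instead that transitions are quadratic in a dose on $[0,1]$, as is the working model of Laber & Zhao (2015). Then $N_*=9$ under uniform randomization, and $N_*=3$ under equal randomization to $0$, $1/2$ and $1$.

### 3·2. Discrete treatments

The threshold is not obvious even for two treatments. Let $\mathcal A=\mathcal A_0=\{-1,1\}$, with $\nu$ uniform. Suppose that the assigned treatment is delivered with probability $\varepsilon$, that otherwise nothing is delivered, and that delivery is not recorded. Thus $\mathcal K$ consists of the post-processings of the channel that outputs $a$ with probability $\varepsilon$ and $0$ otherwise. Put $H(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$.

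**Proposition 2.** *For $0<\varepsilon\le1/2$, Assumptions 3 and 4 hold and $H(\varepsilon)\le\log N_*\le eH(\varepsilon)$.*

For small $\varepsilon$, therefore, $\log N_*$ is of order $\varepsilon\log(1/\varepsilon)$. Inverse probability weighting by the assigned treatment has second moment $2^T$. Weighting by the delivered treatment, were it recorded, would have second moment $(1+\varepsilon)^T$. Neither gives the right order for the exponent.

### 3·3. Continuous treatments

Let $\mathcal A=\mathcal A_0=[0,1]$, let $\nu$ be uniform, and let $\mathcal K=\mathcal K_L$ with $L\ge1$.

**Proposition 3.** *Assumptions 3 and 4 hold, $M(\theta)<\infty$ for all $\theta<2/3$, and $3L\le N_*\le38L$.*

A continuum of doses thus behaves like a finite number of treatments, proportional to $L$. Theorem 1 also gives error and regret at most $n^{-1/3+o(1)}$ when $T$, $B$ and $p$ are fixed.

Ordinary smoothing does not achieve a finite threshold. The multi-stage analogue of the plug-in value estimator of Laber & Zhao (2015) is

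$$
E_n[m(X_1)+\{Y-m(X_1)\}W], \tag{4}
$$

where $m$ is a fixed centring function and $W$ is a fixed function of the doses and covariates. Both may depend on $n$ and $T$.

**Proposition 4.** *Let the target regime be any fixed sequence of doses. Let $W$ be either the importance weight of a stochastic regime, or a product $\prod_tw_t(A_t)$ of real kernels with $\int w_t\,{\rm d}\nu=1$. If (4) has root mean squared error at most $1/8$ for every process satisfying Assumptions 1 and 2, then $n\ge(3LT/8)^T$.*

The kernels may have any order and any bandwidths. Their biases accumulate over stages, which forces bandwidths of order $1/(LT)$. The weights (3) avoid this because they need be neither nonnegative nor of product form.

## 4. Chronic treatment with discounting

In chronic illness there may be no final stage. Suppose that Assumptions 1 and 2 hold for all $t\ge1$ and that an outcome $Y_t=y_t(S_{t+1})\in[-1,1]$ is recorded at every stage. For fixed $\gamma\in(0,1)$, let the value be $\sum_{t\ge1}\gamma^tE^\pi(Y_t)$. Define $R_\gamma(n)$ in the same way as $R_{\rm val}$, from $n$ complete trajectories. The function $M$ now determines an exact polynomial rate.

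**Corollary 1.** *Under Assumptions 1–4, the number $\theta_\gamma=\sup\{\theta\in(0,1):\gamma M(\theta)<1\}$ is positive, and $R_\gamma(n)=n^{-\theta_\gamma/2+o(1)}$ as $n\to\infty$.*

## 5. Discussion

The failure of absolute continuity does not make multi-stage dose finding qualitatively harder than choosing among finitely many treatments. Under our assumptions both problems need $N_*^{T+o(T)}$ patients, and one formula gives $N_*$ in both cases. The additional factor of order $T^T$ in Proposition 4 comes from the method of smoothing.

The results have limits. They concern the worst case, and say that long-horizon trials must rely on structure beyond smoothness in the dose whenever $N_*>1$. We assume a known model $\mathcal K$ and known randomization that ignores the covariates. The regret bound is for a global maximizer over trees; we make no claim about greedy recursive splitting or about computing time. In §§ 3·2 and 3·3 we bound $N_*$ but do not obtain a closed form.

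The threshold depends on $\nu$, so it can serve as a criterion for choosing the dose distribution of a sequentially randomized trial. We do not know whether correlating doses across stages, or adapting them across patients, can improve on the best $\nu$ in general.

## Appendix

We write $\langle v,g\rangle=\int vg\,{\rm d}\nu$, without conjugation, and use the same notation on product spaces. We use standard facts about bounded analytic functions on a disc or strip (Rudin, 1987). They have nontangential boundary values almost everywhere, are the Poisson integrals of those values, and obey the three-lines theorem with essential bounds. Also, any boundary function bounded away from zero and infinity is the modulus of an outer function $O$, with $O$ and $1/O$ bounded and analytic.

### A·1. Proof of Theorem 1

Let $\mu_t(\cdot\mid x)$ be complex measures on $\mathcal A$, measurable in $x$ and of uniformly bounded total variation. With $P_0$ the law of $S_1$, put

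$$
V(\mu_1,\ldots,\mu_T)=\int y(s_{T+1})\,P_0({\rm d}s_1)\prod_{t=1}^T\int_{\mathcal A} P_t({\rm d}s_{t+1}\mid s_t,a)\,\mu_t\{{\rm d}a\mid x_t(s_t)\}.
$$

This expression is multilinear. Integrating backwards from $s_{T+1}$ and using Assumption 2 gives

$$
|V(\mu_1,\ldots,\mu_T)|\le\prod_t\sup_x\|\mu_t(\cdot\mid x)\|_{\mathcal K}. \tag{A1}
$$

The choice $\mu_t=\delta_{\pi_t(x)}$ gives $V(\pi)$. By Assumption 1, the choice $\mu_t=w_z^{[\pi_t(x)]}$ gives $E(YW_z^\pi)$.

Put $\bar M=(1+\eta)M(\theta)$. Since $\|w_\theta^{[a]}-\delta_a\|_{\mathcal K}\le2\eta$, multilinearity and (A1) give

$$
|E(YW_\theta^\pi)-V(\pi)|\le(1+2\eta)^T-1 .
$$

For almost every $u$, (A1) gives $|E(YW_{iu}^\pi)|\le\bar M^T$, and successive conditioning gives $E|W_{1+iu}^\pi|^2\le\bar M^{2T}$. Apply the Poisson formula to the bounded analytic function $\tau^{z-\theta}E(YW_z^\pi)$, and Minkowski's inequality to (3). We obtain

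$$
|E(YW^\pi)-V(\pi)|\le(1-\theta)\tau^{-\theta}\bar M^T+(1+2\eta)^T-1,\qquad
\{E(W^\pi)^2\}^{1/2}\le\theta\tau^{1-\theta}\bar M^T. \tag{A2}
$$

With $\tau=n^{1/2}$, the root mean squared error of $E_n(YW^\pi)$ is at most $\bar M^Tn^{-\theta/2}+(1+2\eta)^T-1$. Letting $\eta\to0$ proves the first bound.

For the second bound put $D=TB\log(2pnT)$. We may assume $D\le n$, since the regret is at most 2. Take

$$
\eta=1/(4nT),\qquad \tau=(n/D)^{1/2},\qquad \sigma=\tau^{1-\theta}\bar M^T .
$$

Then $\bar M^T\le2M(\theta)^T$ and $(1+2\eta)^T-1\le1/n$. Let $f_\pi$ be $Y$ times the truncation of $W^\pi$ to $[-\sigma\tau,\sigma\tau]$, and let $\hat\pi$ maximize $E_nf_\pi$ over $\Pi_B$. Truncation changes the mean by at most $\sigma^2/(\sigma\tau)$, so (A2) gives

$$
|Ef_\pi-V(\pi)|\le2\sigma/\tau+1/n,\qquad Ef_\pi^2\le\sigma^2 .
$$

Let $J\le C_0(4nT)^{C_0}$ be the number of cells. A tree has at most $4^B$ shapes, at most $p(n+1)$ distinct splits of the sample at each node, and $J$ choices of cell at each leaf. Hence $f_\pi$ takes at most $\{4p(n+1)J\}^{TB}$ vectors of values on the sample. The logarithm of twice this number is at most $C_1D$, where $C_1$ depends only on $C_0$. Suprema over $\pi$ below are measurable, because rational split points suffice.

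Let $\rho=E\sup_\pi|n^{-1}\sum_i\xi_if_{\pi,i}|$, where the $\xi_i$ are independent random signs and $f_{\pi,i}$ is the value of $f_\pi$ for patient $i$. Symmetrization and contraction give $E\sup_\pi E_nf_\pi^2\le\sigma^2+8\sigma\tau\rho$. The maximal inequality for finitely many sub-Gaussian variables then gives

$$
\rho^2\le(2C_1D/n)(\sigma^2+8\sigma\tau\rho);
$$

see Boucheron et al. (2013) for these three inequalities. Since $D/n=\tau^{-2}$, it follows that $\rho\le\{(2C_1)^{1/2}+16C_1\}\sigma/\tau$. By symmetrization again, the expected regret is at most

$$
2E\sup_\pi|E_nf_\pi-V(\pi)|\le4\rho+4\sigma/\tau+2/n .
$$

As $\sigma/\tau=\bar M^T(D/n)^{\theta/2}$, this proves the theorem. $\square$

### A·2. Reduction to a modulus of continuity

Let $\mathcal G$ be the set of functions $g(a)=\int\phi\,{\rm d}K(\cdot\mid a)$, where $K\in\mathcal K$ and $\phi$ is complex and measurable with $|\phi|\le1$. Then $\|\mu\|_{\mathcal K}=\sup_{g\in\mathcal G}|\int g\,{\rm d}\mu|$. Let $\mathcal F_T$ be the convex hull of the products $g_1(a_1)\cdots g_T(a_T)$ with $g_t\in\mathcal G$. It contains the constant 1 and is closed under multiplication by complex numbers of modulus at most 1. For $s>0$ define

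$$
\Omega_T(s)=\sup\{|f(\bar a)|:\ f\in\mathcal F_T,\ \|f\|_2\le s,\ \bar a\in\mathcal A_0^T\}.
$$

The function $\Omega_T(s)$ is nondecreasing and $\Omega_T(s)/s$ is nonincreasing, so $\Omega_T$ is continuous. Moreover,

$$
\min(s,1)\le\Omega_T(s)\le1,\qquad \Omega_{T+T'}(ss')\ge\Omega_T(s)\,\Omega_{T'}(s'). \tag{A3}
$$

**Lemma A1.** *For all $s>0$,*

$$
R_{\rm val}\ge\Omega_T(s)\{1-s(2n)^{1/2}\},\qquad R_{\rm tree}\ge\Delta\,\Omega_{T-1}(s)\{1-s(2n)^{1/2}\},
$$

*where $T\ge2$ in the second bound. Both bounds also hold for the processes of Theorem 2(iii).*

*Proof.* We may assume $s(2n)^{1/2}<1$. Take $f=\sum_j\lambda_j\prod_tg_{jt}\in\mathcal F_T$ with $\|f\|_2\le s$, and $\bar a\in\mathcal A_0^T$. Multiplying by a constant of modulus one, assume $f(\bar a)\ge0$. Let $g_{jt}$ arise from $K_{jt}$ and $\phi_{jt}$.

Use the state $S_t=(I,U_t)$, where ${\rm pr}(I=j)=\lambda_j$, $U_1=1$, and

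$$
U_{t+1}=U_t\,\phi_{It}(Z_t),\qquad Z_t\sim K_{It}(\cdot\mid A_t).
$$

Replace the last state by $Y\in\{-1,1\}$, drawn with mean $\pm{\rm Re}\,U_{T+1}$, and set $X_t=0$. Each transition is a post-processing of a channel in $\mathcal K$. We obtain two processes with $E(Y\mid A_1,\ldots,A_T)=\pm F(A_1,\ldots,A_T)$, where $F={\rm Re}\,f$.

The Hellinger affinity of one observation under these processes is $\int(1-F^2)^{1/2}{\rm d}\nu^T\ge1-s^2$. The laws $P_\pm$ of the whole sample therefore have affinity at least $1-ns^2$, and so

$$
\int\min({\rm d}P_+,{\rm d}P_-)\ge1-s(2n)^{1/2}. \tag{A4}
$$

The fixed sequence $\bar a$ has values $\pm f(\bar a)$. The two absolute errors of any estimate sum to at least $2f(\bar a)$, so (A4) gives the first bound.

For the second bound take $f\in\mathcal F_{T-1}$ as above. Take a real $g\in\mathcal G$ and $a',a''\in\mathcal A_0$ with $g(a')-g(a'')$ arbitrarily close to $2\Delta$, and apply the construction to $f\otimes g$. Since $X_t=0$, each regime acts as a fixed dose sequence, and all such sequences belong to $\Pi_B$. The two regrets of any sequence are nonnegative, and their sum is

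$$
\sup_{\mathcal A_0^T}F-\inf_{\mathcal A_0^T}F\ge f(\bar a)\{g(a')-g(a'')\}.
$$

Now use (A4). Both arguments apply to randomized procedures.

To make the states observed, first approximate each $\phi_{jt}$ uniformly by a function with finitely many values in the unit disc. This changes $f$ by an arbitrarily small uniform amount and makes each state space $\mathcal S_t$ finite. For $t\le T$ let $J_t$ be independent and uniform on $\{1,\ldots,q\}$. Take the new state to be the label $X_t=\ell_t(S_t,J_t)$, where $\ell_t$ is a bijection from $\mathcal S_t\times\{1,\ldots,q\}$ to a fixed finite subset of $\mathbb R^p$. For each choice of bijections this is a fully observed process satisfying Assumption 2. The values of fixed dose sequences are unchanged.

Draw the bijections independently and uniformly. Consider the $n$ trial patients and one further patient, treated according to $\hat\pi$. Until some $J_t$ is repeated among them, the labels at each stage form a sample without replacement that is independent of the underlying states. Thus, outside an event of probability at most $T(n+1)^2/q$, the experiment can be coupled to one in which the labels are pure noise. In that experiment any procedure is a randomized procedure for the problem with $X_t=0$. Estimates may be restricted to $[-1,1]$, and $E\{V(\hat\pi)\}$ is the mean outcome of the further patient, so the coupling changes the relevant expectations by at most $2T(n+1)^2/q$. The best tree is at least as good as the best fixed sequence. Letting $q\to\infty$ completes the proof. $\square$

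For $0\le\theta\le1$ define

$$
\Lambda(\theta)=\sup_{T\ge1}\ \sup_{0<s\le1}\ T^{-1}\log\{\Omega_T(s)/s^\theta\}.
$$

This function is convex, nondecreasing and lower semicontinuous, with $\Lambda(0)=0$. For all $T$ and all $s>0$,

$$
\Omega_T(s)\le e^{T\Lambda(\theta)}s^\theta. \tag{A5}
$$

**Lemma A2.** *We have $\Lambda\le\log M$ on $(0,1)$. For every $r>0$,*

$$
\lim_{T\to\infty}T^{-1}\log\Omega_T(e^{-rT/2})=\min_{0\le\theta\le1}\{\Lambda(\theta)-\theta r/2\}.
$$

*Proof.* Suppose that $M(\theta)<\infty$. Take $f\in\mathcal F_T$ with $\|f\|_2\le s$, and $\bar a\in\mathcal A_0^T$. Choose analytic kernels $w^t$ of cost at most $\bar M=(1+\eta)M(\theta)$ with $\|w^t_\theta-\delta_{a_t}\|_{\mathcal K}\le\eta$. The function $z\mapsto\langle\otimes_tw^t_z,f\rangle$ is bounded by $\bar M^T$ on the left side of the strip and by $\bar M^Ts$ on the right. Its value at $\theta$ is therefore at most $\bar M^Ts^\theta$ in modulus. That value is within $(1+\eta)^T-1$ of $f(\bar a)$. Letting $\eta\to0$ proves the first claim.

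By (A3) and Fekete's lemma, $T^{-1}\log\Omega_T(e^{-rT/2})$ converges, for each $r\ge0$, to its supremum over $T$, which we call $\kappa(r)$. Hence $\Lambda(\theta)=\sup_{r\ge0}\{\kappa(r)+\theta r/2\}$. The function $\kappa(r)$ is nonincreasing and $\kappa(r)+r/2$ is nondecreasing, so $\kappa$ is continuous. By (A3) it is midpoint concave, and hence concave. At each $r>0$ it therefore has a supergradient $-\theta/2$ with $\theta\in[0,1]$. For this $\theta$ we have $\Lambda(\theta)=\kappa(r)+\theta r/2$, which proves the second claim. $\square$

### A·3. Construction of least favourable responses

Put $\theta_0=\sup\{\theta\in[0,1]:\Lambda(\theta)<\infty\}$. By Assumption 4 and Lemma A2, $\theta_0>0$. Call a nonzero entire function $k$ a multiplier if $(1+|z|^2)|k(z)|$ is bounded on $0\le{\rm Re}\,z\le1$. For a multiplier write $k_j=\int|k(j+iu)|\,{\rm d}u$ $(j=0,1)$.

**Lemma A3.** *Let $a\in\mathcal A_0$ and $0<\theta<\theta_0$. There is an analytic function $\chi$ on $0<{\rm Re}\,z<\theta_0$ such that $\chi(\theta)$ is real,*

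$$
\chi(\theta)\ge M_a(\theta),\qquad |\chi(z)|\le\exp\{\Lambda({\rm Re}\,z)\}, \tag{A6}
$$

*and, for every $T$, every multiplier $k$ and every $x\in(0,\theta_0)$,*

$$
\Big|\int\chi(x+iu)^T\,k(x+iu)\,{\rm d}u\Big|\le k_0\,\Omega_T(k_1/k_0). \tag{A7}
$$

*Proof. Step 1: approximation of $\delta_a$.* For $s>0$ define on $L^2(\nu)$ the concave function

$$
\Phi(f)=\sup\{{\rm Re}\,g(a):g\in\mathcal F_1,\ \|g-f\|_2\le s\},
$$

with $\sup\emptyset=-\infty$. It is at most 1 everywhere and nonnegative on the ball of radius $s$. It is therefore continuous at zero and has a supergradient there: for some $v\in L^2(\nu)$ and all $f$,

$$
\Phi(f)\le\Phi(0)+{\rm Re}\langle v,f\rangle\le\Omega_1(s)+{\rm Re}\langle v,f\rangle .
$$

Take $f=g+f'$ with $g\in\mathcal F_1$ and $\|f'\|_2\le s$, so that $\Phi(f)\ge{\rm Re}\,g(a)$. Optimizing over $g$ and $f'$ gives $\|\delta_a-v\|_{\mathcal K}+s\|v\|_2\le\Omega_1(s)$.

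Let $v_j$ correspond to $s=2^{-j}$ $(j\ge0)$, and put $v_{-1}=0$. By (A5), $\eta_j=\|v_j-\delta_a\|_{\mathcal K}\to0$. For each $\alpha\in(0,\theta_0)$, (A5) also gives a constant $C_\alpha$ such that

$$
\|v_j-v_{j-1}\|_{\mathcal K}^{1-x}\,\|v_j-v_{j-1}\|_2^{x}\le C_\alpha2^{-j(\alpha-x)}\qquad(0<x<1). \tag{A8}
$$

*Step 2: duality.* Define the seminorm $|v|_\theta=\inf\{c(w):w_\theta=v\}$ on $L^2(\nu)$. We claim that for each $v$ there is a bounded analytic $L^2(\nu)$-valued function $G$ on the strip such that, for almost every $u$,

$$
\langle v,G(\theta)\rangle=|v|_\theta,\qquad G(iu)\in\overline{\mathcal F_1},\qquad\|G(1+iu)\|_2\le1. \tag{A9}
$$

The closure is taken in $L^2(\nu)$. This is a form of Calderón's duality, and we include its proof.

On the boundary of the strip, let $\|\cdot\|_z$ mean $\|\cdot\|_{\mathcal K}$ on the left side and $\|\cdot\|_2$ on the right. On the Hilbert space $\mathcal H=L^2\{\omega_\theta;L^2(\nu)\}$ define the seminorm $Q(F)=\int\|F(z)\|_z\,\omega_\theta({\rm d}z)$, which is at most the norm of $\mathcal H$. Given an analytic kernel $w$ and $\eta>0$, let $O$ be the outer function with boundary modulus $\|w_z\|_z+\eta$. Then $w_zO(\theta)/O(z)$ is an analytic kernel with value $w_\theta$ at $\theta$. Its cost is at most $|O(\theta)|\le Q(w)+\eta$. Hence $|w_\theta|_\theta\le Q(w)$.

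By the Hahn–Banach theorem there is a linear functional $\ell$ on $L^2(\nu)$ with $\ell(v)=|v|_\theta$ and $|\ell(\cdot)|\le|\cdot|_\theta$. The functional $w\mapsto\ell(w_\theta)$ is dominated by $Q$, so it extends to $\mathcal H$ with the same bound. The extension has the form $F\mapsto\int\langle F,G\rangle\,{\rm d}\omega_\theta$ for some $G\in\mathcal H$.

Take $F=\psi f$, with $\psi$ bounded and measurable and $f$ in a countable dense subset of $L^2(\nu)$. It follows that, for almost every boundary point $z$, we have $|\langle f,G(z)\rangle|\le\|f\|_z$ for all $f$. On the right side this says that $\|G(z)\|_2\le1$. On the left side it says, by the bipolar theorem, that $G(z)\in\overline{\mathcal F_1}$, which also implies $\|G(z)\|_2\le1$.

Next take $\psi$ bounded and analytic. Then $\int\psi\langle f,G\rangle\,{\rm d}\omega_\theta=\psi(\theta)\ell(f)$. Map the strip conformally to the unit disc, sending $\theta$ to zero. The identity shows that the negative Fourier coefficients of $G$ vanish. Its Poisson integral is therefore bounded and analytic, and converges to $G$ nontangentially in norm almost everywhere. Taking $\psi=1$ gives $\langle f,G(\theta)\rangle=\ell(f)$, and (A9) follows.

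*Step 3: passage to the limit.* Let $G_j$ satisfy (A9) for $v_j$, and put $\chi_j(z)=\langle v_j,G_j(z)\rangle$. The three-lines theorem gives

$$
|\langle f,G_j(x+iu)\rangle|\le\|f\|_{\mathcal K}^{1-x}\|f\|_2^x
$$

for all $f$. Write $v_j$ as a sum of increments and use (A8). This shows that the $\chi_j$ are uniformly bounded on $0<{\rm Re}\,z\le x$, for each $x<\theta_0$. By Montel's theorem a subsequence converges locally uniformly to an analytic function $\chi$. Along it, $\chi(\theta)=\lim|v_j|_\theta\ge M_a(\theta)$, because $\eta_j\to0$.

For a multiplier $k$ define the element of $L^2(\nu^T)$

$$
F_j=\int G_j(x+iu)^{\otimes T}\,k(x+iu)\,{\rm d}u .
$$

By Cauchy's theorem and dominated convergence, $F_j$ is the same for all $x\in[0,1]$. Taking $x=1$ gives $\|F_j\|_2\le k_1$. Taking $x=0$ shows that $F_j/k_0$ lies in $\overline{\mathcal F_T}$, which is closed and absolutely convex. Every $f\in\mathcal F_T$ satisfies

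$$
|\langle v_j^{\otimes T},f\rangle|\le|f(a,\ldots,a)|+(1+\eta_j)^T-1 .
$$

Approximate $F_j/k_0$ by such $f$ and use the continuity of $\Omega_T$. We obtain

$$
\Big|\int\chi_j(x+iu)^Tk(x+iu)\,{\rm d}u\Big|=|\langle v_j^{\otimes T},F_j\rangle|\le k_0\{\Omega_T(k_1/k_0)+(1+\eta_j)^T-1\}.
$$

For $0<x<\theta_0$, dominated convergence now gives (A7).

*Step 4: growth of $\chi$.* Fix $z_0$ with real part $x\in(0,\theta_0)$. For real $\lambda$, apply (A7) to the multiplier $k(z)=\exp\{(z-z_0)^2-\lambda(z-z_0)\}$. The integral in (A7) becomes

$$
I(\lambda)=\int\chi(z_0+iu)^Te^{-u^2}e^{-i\lambda u}\,{\rm d}u,
$$

while $k_0\le5e^{\lambda x}$ and $k_1\le5e^{-\lambda(1-x)}$. By (A5), for every $\alpha\in[0,1]$,

$$
|I(\lambda)|\le e^{T\Lambda(\alpha)}k_0^{1-\alpha}k_1^\alpha\le5\exp\{T\Lambda(\alpha)+\lambda(x-\alpha)\}.
$$

For small $\beta>0$, take $\alpha=x+\beta$ when $\lambda\ge0$ and $\alpha=x-\beta$ when $\lambda<0$. Then $I$ is integrable, and Fourier inversion gives

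$$
|\chi(z_0)|^T\le\int|I(\lambda)|\,{\rm d}\lambda\le(10/\beta)\,e^{T\Lambda(x+\beta)} .
$$

Take $T$th roots and let $T\to\infty$. Then let $\beta\to0$, using the continuity of the convex function $\Lambda$ on $(0,\theta_0)$. This proves the second inequality in (A6). $\square$

### A·4. Proof of Theorem 2

Lemma A2 and (A6) give

$$
\log M=\Lambda\ \text{ on }(0,\theta_0),\qquad \log M\ge\Lambda\ \text{ on }(0,1). \tag{A10}
$$

By convexity, $\Lambda(\theta)\to0$ as $\theta\downarrow0$. By monotonicity and lower semicontinuity, $\Lambda(\theta)\to\Lambda(\theta_0)$ as $\theta\uparrow\theta_0$. Beyond $\theta_0$ the function $\Lambda$ is infinite, and $\Lambda(\theta)/\theta$ is nondecreasing throughout. Writing $r_*=\log N_*$, we conclude that

$$
\mathcal E(N)=\max_{0\le\theta\le1}\{(\theta/2)\log N-\Lambda(\theta)\},\qquad r_*=\lim_{\theta\downarrow0}2\Lambda(\theta)/\theta<\infty. \tag{A11}
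$$

*Part (i).* Theorem 1 shows that the lower limits of $-T^{-1}\log R_{\rm val}$ and $-T^{-1}\log R_{\rm tree}$ are at least $\mathcal E(N)$. For the converse take $s=(8n)^{-1/2}\ge N^{-T/2}/4$ in Lemma A1. The two monotonicity properties of $\Omega_T$ give

$$
R_{\rm val}\ge\frac18\,\Omega_T(N^{-T/2}),\qquad R_{\rm tree}\ge\frac{\Delta}{8N^{1/2}}\,\Omega_{T-1}(N^{-(T-1)/2}).
$$

Lemma A2 with $r=\log N$, together with (A11), gives the matching upper limits.

*Part (ii).* For $T>1/\theta_0$, choose $a_T$ with $M_{a_T}(1/T)\ge M(1/T)\exp(-1/T^2)$. Let $\chi_T$ be given by Lemma A3 for $a=a_T$ and $\theta=1/T$. Define

$$
\Psi_T(\zeta)=\chi_T(\zeta/T)^T\,e^{-r_*\zeta/2}\qquad(0<{\rm Re}\,\zeta<T\theta_0).
$$

The definition of $N_*$ gives $M(1/T)^T\ge e^{r_*/2}$, so $\Psi_T(1)\ge e^{-1/T}$. With $\xi={\rm Re}\,\zeta$, (A6) gives

$$
|\Psi_T(\zeta)|\le\exp\{T\Lambda(\xi/T)-r_*\xi/2\}.
$$

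By (A11), the right-hand side tends to 1 uniformly for bounded $\xi$. Hence the $\Psi_T$ form a normal family. Every subsequential limit is analytic on the right half-plane, is bounded by 1 in modulus, and equals 1 at $\zeta=1$. By the maximum principle it is identically 1. Therefore $\Psi_T\to1$ locally uniformly, and boundedly on the line ${\rm Re}\,\zeta=1$.

Choose $\beta>0$ with $r_*-2\beta>\log N$. Let $\varphi(\zeta)=c_\beta\{1-\cos(\beta\zeta)\}/\zeta^2$, where $c_\beta$ makes $\varphi$ a probability density on $\mathbb R$. This function is entire, and

$$
k(z)=T\,e^{-r_*Tz/2}\,\varphi(-iTz)
$$

is a multiplier with $k_0=1$. For all large $T$,

$$
k_1=e^{-r_*T/2}\int|\varphi(u-iT)|\,{\rm d}u\le e^{-r_*T/2}\int\frac{2c_\beta e^{\beta T}}{u^2+T^2}\,{\rm d}u\le s_T,
$$

where $s_T=e^{-(r_*-2\beta)T/2}$. Applying (A7) with $x=1/T$ yields

$$
\Omega_T(s_T)\ge\Big|\int\Psi_T(1+iu)\,\varphi(u-i)\,{\rm d}u\Big|\longrightarrow\Big|\int\varphi(u-i)\,{\rm d}u\Big|=1,
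$$

by dominated convergence and Cauchy's theorem. Both $s_Tn^{1/2}$ and $s_{T-1}n^{1/2}$ tend to zero, so Lemma A1 proves part (ii).

*Part (iii).* The upper bounds hold for every subclass of processes. The lower bounds use the processes only through Lemma A1, which covers this subclass. $\square$

### A·5. Proofs for § 3

Any real function $g$ with $|g|\le1$ is the mean of the channel on $\{-1,1\}$ with probabilities $(1\pm g)/2$. Such a $g$ therefore belongs to $\mathcal G$ in the linear model if it lies in the span of $b$, and in the Lipschitz model if it is $L$-Lipschitz. Also, if $g\in\mathcal G$ and $g(a)=1$ for some $a\in\mathcal A_0$, then (A5) and Lemma A2 give

$$
M(\theta)\ge\|g\|_2^{-\theta}. \tag{A12}
$$

*Proof of Proposition 1.* The set $\mathcal G$ is a bounded subset of the complex span of $b$ and contains a nonconstant function. Thus $\Delta>0$, and $d(a,a')$ is at most a constant times $\|b(a)-b(a')\|$, which gives Assumption 3.

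Put $v_a(\cdot)=b(a)^{\rm T}\Sigma^{-1}b(\cdot)$. Then $\langle v_a,g\rangle=g(a)$ for all $g\in\mathcal G$, so $\|v_a-\delta_a\|_{\mathcal K}=0$ and $\|v_a\|_{\mathcal K}=1$. Since $\|v_a\|_2^2=v_a(a)$, inequality (2) gives $M_a(\theta)\le v_a(a)^{\theta/2}$. Now let $a$ maximize $v_a(a)$, and put $g=v_a/v_a(a)$. The Cauchy–Schwarz inequality gives $|g|\le1$. As $g(a)=1$ and $\|g\|_2^{-2}=v_a(a)$, (A12) gives the matching lower bound. $\square$

*Proof of Proposition 2.* Assumption 3 holds with $\Delta=\varepsilon$. By symmetry it suffices to bound $M_1(\theta)$. The measure $\delta_1$ has density $1+a$. For complex $\zeta$, the function $a\mapsto1+\zeta a$ satisfies

$$
\|1+\zeta a\|_{\mathcal K}=1-\varepsilon+\varepsilon(|1+\zeta|+|1-\zeta|)/2\le1+\varepsilon|\zeta|,\qquad\|1+\zeta a\|_2^2=1+|\zeta|^2 .
$$

Choose $\theta$ with $\theta/(1-\theta)=2/\log(1/\varepsilon)$, and put $\zeta(z)=\varepsilon^{(z-\theta)/\{2(1-\theta)\}}$. Then $\zeta(\theta)=1$, while $|\zeta|=e$ on the left side of the strip and $|\zeta|^2=\varepsilon$ on the right. For a suitable $\rho>0$, the kernel $\rho^{z-\theta}\{1+\zeta(z)a\}$ has cost at most $(1+e\varepsilon)^{1-\theta}(1+\varepsilon)^{\theta/2}$. Hence

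$$
\log N_*\le e\varepsilon\log(1/\varepsilon)+\varepsilon\le eH(\varepsilon).
$$

For the lower bound fix $\varepsilon'\in(0,\varepsilon)$. Let the hidden state record the delivered treatments, and set $X_t=0$. Let $Y\in\{-1,1\}$ equal plus or minus their product if at least $\varepsilon'T$ were delivered, and let it be a fair sign otherwise. The mean responses of these two processes are $\pm F$, where

$$
F(a_1,\ldots,a_T)=\sum_{I\subset\{1,\ldots,T\}:\,|I|\ge\varepsilon'T}p_I\prod_{t\in I}a_t,\qquad p_I=\varepsilon^{|I|}(1-\varepsilon)^{T-|I|}.
$$

The law of large numbers gives $F(1,\ldots,1)\to1$. By orthogonality, and because $\varepsilon\le1/2$,

$$
\|F\|_2^2=\sum_{|I|\ge\varepsilon'T}p_I^2\le\{\varepsilon^{\varepsilon'}(1-\varepsilon)^{1-\varepsilon'}\}^T .
$$

If $\log N<H(\varepsilon)$ and $\varepsilon'$ is close enough to $\varepsilon$, then $n\|F\|_2^2\to0$ for $n=\lceil N^T\rceil$. The argument at (A4) then gives $R_{\rm val}\to1$. By Theorem 1 this forces $N\le N_*$. $\square$

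*Proof of Proposition 3.* Assumption 3 holds because $d(a,a')\le L|a-a'|$ and $\mathcal G$ contains $g(a)=(1-La)_+$. This function has $g(0)=1$ and $\|g\|_2^2=1/(3L)$, so (A12) gives $N_*\ge3L$.

For the upper bound, take nested subintervals of $[0,1]$ containing $a$, with lengths $h_j=2^{-j}/(8L)$. Let $v_j$ be the uniform density on the $j$th interval. Functions in $\mathcal G$ are $L$-Lipschitz, so $\|v_j-\delta_a\|_{\mathcal K}\to0$. The increasing affine map from one interval onto the next moves a uniform point by at most $h_j/4$ on average. Therefore

$$
\|v_{j+1}-v_j\|_{\mathcal K}\le Lh_j/4,\qquad\|v_{j+1}-v_j\|_2=h_j^{-1/2}.
$$

For $\theta<2/3$, inequality (2) gives

$$
M(\theta)\le(8L)^{\theta/2}\Big\{1+\frac{32^{-(1-\theta)}}{1-2^{-(1-3\theta/2)}}\Big\}.
$$

At $\theta=1/4$ the factor in braces is less than $1.212$, so $N_*\le M(1/4)^8\le38L$. $\square$

*Proof of Proposition 4.* Let $\bar a$ be the target sequence, and consider processes with $X_t=0$. Then $W$ is a function of the doses with mean one. If $Y$ is an independent fair sign, the variance of (4) is at least $\|W\|_2^2/n$, so $n\ge\|W\|_2^2$. The processes in Lemma A1 and the bound on the bias give

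$$
|\langle W,f\rangle-f(\bar a)|\le1/8
$$

for every product $f$ of real $L$-Lipschitz functions bounded by 1.

Suppose first that $W\ge0$, and take $f(a_1',\ldots,a_T')=\exp(-L\sum_t|a_t'-a_t|)$. Then $\langle W,f\rangle\ge7/8$. By the inequalities of Jensen and Cauchy–Schwarz,

$$
(7/8)^T\le\langle W,f^T\rangle\le\|W\|_2\,(LT)^{-T/2}.
$$

Hence $\|W\|_2^2\ge(49LT/64)^T$, which suffices.

Suppose next that $W=\prod_tw_t$, and put $\bar h_t=3/(8\|w_t\|_2^2)$. If $\sum_tL\bar h_t\ge1$, choose $0<h_t\le\bar h_t$ with $\sum_tLh_t=1$. Let $g_t(a)=1-L(h_t-|a-a_t|)_+$. Then $g_t(a_t)=1-Lh_t$, and

$$
\langle w_t,g_t\rangle\ge1-L\|w_t\|_2(2h_t^3/3)^{1/2}\ge1-Lh_t/2 .
$$

The number $q=\prod_t(1-Lh_t/2)$ lies in $[1/2,e^{-1/2}]$, and $\prod_t(1-Lh_t)\le q^2$. The bias for $f=\prod_tg_t$ is thus at least $q-q^2>1/8$, a contradiction. So $\sum_tL\bar h_t<1$, and the inequality of arithmetic and geometric means gives $\|W\|_2^2=\prod_t\|w_t\|_2^2\ge(3LT/8)^T$. $\square$

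### A·6. Proof of Corollary 1

By (A10), $M(\theta)\to1$ as $\theta\downarrow0$, so $\theta_\gamma>0$. Suppose that $\gamma M(\theta)<1$. By Theorem 1, each $E^\pi(Y_t)$ can be estimated with root mean squared error at most $2M(\theta)^tn^{-\theta/2}$. Summing with weights $\gamma^t$ gives $R_\gamma(n)=O(n^{-\theta/2})$.

For the lower bound, use the processes of Lemma A1 with all outcomes other than $Y_T$ equal to zero. With $s=(8n)^{-1/2}$, this gives $R_\gamma(n)\ge\gamma^T\Omega_T(s)/2$ for every $T$. If $\theta_\gamma=1$, the bound $\Omega_1(s)\ge s$ finishes the proof.

Otherwise take $\theta_\gamma<\theta'<\theta<1$ with $\theta'\ne\theta_0$. Either $\Lambda(\theta')=\log M(\theta')$ or $\Lambda(\theta')=\infty$, so in both cases $\Lambda(\theta')\ge\log(1/\gamma)$. Convexity then gives $\Lambda(\theta)>\log(1/\gamma)$. Hence there are $T_1$ and $s_1\le1$ with $\gamma^{T_1}\Omega_{T_1}(s_1)>s_1^\theta$, and necessarily $s_1<1$. Let $j$ be the least integer with $s_1^j\le s$. Taking $T=jT_1$ and using (A3),

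$$
R_\gamma(n)\ge s_1^{j\theta}/2\ge(s_1s)^\theta/2 .
$$

The right-hand side is a constant multiple of $n^{-\theta/2}$, and $\theta$ may be taken arbitrarily close to $\theta_\gamma$. $\square$
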